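\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\BlackBox}{~\rule{1.5ex}{1.5ex}\medskip}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\Wcal{\mathcal{W}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sch}{Sch}

\title{Determinant Kernels for Measures on the Plane\\ Have Only Half-Integer Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which powers of the regularized Gram determinant are positive definite kernels between measures once the base kernel is fixed. We consider stationary base kernels in dimension at least two, under conditions met by the Gaussian, Laplace, Mat\'ern and rational quadratic kernels and by every continuous compactly supported one, isotropic or not. We prove that the power $-\beta$ is positive definite if and only if $2\beta$ is an integer. We also settle the existence problem for stationary permanental point processes in dimension at least two whose real covariance has sufficient polynomial decay: the two classical sufficient conditions cover all cases. The main tool is a theorem about decaying convolution matrices on $\ZZ^2$. If such a matrix is connected and has a single frustrated cycle, then changing the diagonals of its finite sections produces stable lowest eigenvalues of arbitrarily large multiplicity.
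\end{abstract}

\section{Introduction}
Images, texts and other structured objects are often represented as weighted clouds of points in a space which carries a kernel $\kappa$ of its own. Two such clouds can be compared through the Gram matrix of their points~\cite{KJ}. The basic example is the inverse generalized variance of~\cite{CFV}, the power $-\frac12$ of a regularized determinant of that matrix.

Cuturi~\cite{Cut} asked which other functions of the spectrum of the Gram matrix give positive definite (p.d.) or negative definite kernels. The first candidates are the other powers of the determinant, which would provide a bandwidth, and its logarithm, which would provide a Hilbertian distance. If one requires validity for every $\kappa$, Gindikin's theorem leaves only half-integer powers, see~\cite{SS}. The counterexamples, however, use Gram matrices made for the purpose. An application uses one base kernel, such as the Gaussian kernel between pixels in~\cite{Cut}, and the answer does depend on it: for $\kappa(x,y)=e^{-|x-y|}$ on the line, all negative powers of the uncentered determinant are p.d.

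The same question is known in probability as the existence problem for permanental vectors~\cite{VJ} and permanental point processes~\cite{ST,MM}. Two constructions are available. One sums squares of Gaussian fields and gives half-integer exponents. The other needs a sign condition on the kernel and gives all exponents~\cite{Gri,Bap,EK,ST}. Necessary and sufficient conditions exist~\cite{VJ,Mau,EM}, but consist of infinitely many inequalities between weighted permanents. Br\"and\'en~\cite{Bra} proved that for each exponent which is not a half-integer, \emph{some} positive semidefinite matrix violates them. More recently Le Jan~\cite{LJ} obtained a half-integer condition for a different property, the reflection positivity of loop soups, by letting site potentials sweep an open set of symmetric matrices. These results do not give the set of exponents of a prescribed stationary kernel.

We show in this paper that, from dimension two on, nothing lies between the two constructions. Let $\kappa(x,y)=k(x-y)$, with $k\neq0$ real, continuous and p.d.\ on $\RR^d$, $d\geq2$. Assume that the restriction of $k$ to some plane through the origin either \textit{(i)}~is $O(|x|^{-4})$, or \textit{(ii)}~has a spectral density asymptotic at infinity to $c|\xi|^{-\gamma}$ with $c>0$ and $\gamma>2$, or \textit{(iii)}~is $C^\infty$ and has a spectral density. Then the power $-\beta$ of the determinant is a p.d.\ kernel on measures exactly when $2\beta\in\NN$ (Theorem~\ref{thm:main}). Condition \textit{(i)} asks for neither smoothness nor isotropy, and covers the Gaussian, Laplace, Mat\'ern, powered exponential and compactly supported kernels. Conditions \textit{(ii)} and \textit{(iii)} add slowly decaying kernels, such as the generalized Cauchy and rational quadratic ones.

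For point processes the intensity is fixed and both constructions occur. If $k=O(|x|^{-p})$ with $p\geq4$ and $p>d$, we prove that the process of index $\beta$ exists if and only if $2\beta\in\NN$ or $\hat k/(1+\hat k)$ is the Fourier transform of a nonnegative function (Theorem~\ref{thm:process}).

The paper proceeds as follows. Section~\ref{sec:mult} reduces these questions to finding null eigenvalues of large multiplicity when only the diagonal of a matrix may vary. Section~\ref{sec:lattice}, which contains the main argument, finds them for frustrated convolution matrices on $\ZZ^2$. We turn to stationary kernels in Section~\ref{sec:powers}, and to centered Gram matrices and point processes in Section~\ref{sec:clouds}.

\section{Admissible Exponents and Multiple Null Eigenvalues}\label{sec:mult}
Let $\Phi$ be a feature map of $\kappa$. For an atomic measure $\mu=\sum_{i=1}^Na_i\delta_{x_i}$ with $a_i\geq0$ and Gram matrix $K=[\kappa(x_i,x_j)]$, we set $C(\mu)=\sum_ia_i\Phi(x_i)\otimes\Phi(x_i)$, so that
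$$\det(I+C(\mu))=\det(I+K\diag a).$$
\begin{definition}[Admissible exponents]
A number $\beta>0$ is admissible for $\kappa$ if $(\mu,\mu')\mapsto\det(I+C(\mu+\mu'))^{-\beta}$ is a p.d.\ kernel on positive atomic measures.
\end{definition}
The bounded continuous p.d.\ functions on the semigroup $\RR_+^N$ are the Laplace transforms of finite positive measures on $\RR_+^N$~\cite[Section 4.4]{BCR}. Thus $\beta$ is admissible if and only if, for each Gram matrix, $a\mapsto\det(I+K\diag a)^{-\beta}$ is the Laplace transform of a nonnegative random vector, called permanental. This function is then completely monotone. All positive half-integers are admissible, since $\det(I+K\diag a)^{-1/2}=\mathbb{E}\exp(-\frac12\sum_i a_ig_i^2)$ for a centered Gaussian vector $g$ of covariance $K$.

We use two known results. First, let $\per_\beta J=\sum_\pi\beta^{\mathrm{cycles}(\pi)}\prod_iJ_{i\pi(i)}$, the sum being over permutations. With $Z=\diag z$, one has~\cite{VJ}
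\begin{equation}\label{eq:vj}
\det(I-ZJ)^{-\beta}=\sum_{\mathbf n\in\NN^N}\per_\beta(J[\mathbf n])\,\frac{z^{\mathbf n}}{\mathbf n!},
\end{equation}
where $J[\mathbf n]$ repeats row and column $i$ of $J$ exactly $n_i$ times. We call $J$ \emph{$\beta$-positive} if all these coefficients are nonnegative. Second, let $p_1,\dots,p_N\in\RR^n$ be such that the $p_ip_i^\top$ span the symmetric matrices. Scott and Sokal's form of Gindikin's theorem~\cite[Theorem 1.3]{SS} says that $\det(\sum_ia_ip_ip_i^\top)^{-\beta}$ is completely monotone on $(0,\infty)^N$ if and only if
\begin{equation}\label{eq:wallach}
\beta\in\Wcal_n:=\{\tfrac12,1,\tfrac32,\dots\}\cup[\tfrac{n-1}{2},\infty).
\end{equation}
We also use the fact that a smooth pointwise limit of completely monotone functions is completely monotone, as one sees on finite differences.

The next definition adapts an invariant of Colin de Verdi\`ere~\cite{CdV}. In his setting all entries allowed by a graph may vary. Here only the diagonal may.
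\begin{definition}[Stable multiplicity]
For a real symmetric matrix $A$, let $\nu(A)$ be the largest dimension of $U=\ker(A+D)$, over all diagonal $D$ such that $A+D\succeq0$ and the forms $u\mapsto u_i^2$ span all quadratic forms on $U$.
\end{definition}
If the indices are split in two blocks and $A_{22}\succ0$, \emph{eliminating} the second block means forming $\Sch A=A_{11}-A_{12}A_{22}^{-1}A_{21}$. This map is smooth, with differential
\begin{equation}\label{eq:schur}
E\mapsto P^\top EP,\qquad P=\begin{pmatrix}I\\-A_{22}^{-1}A_{21}\end{pmatrix}.
\end{equation}
\begin{lemma}\label{lem:nu}
(a) $\nu$ is invariant under changes of the diagonal and under $A\mapsto\Lambda A\Lambda$ with $\Lambda$ diagonal and invertible. (b) If $A_L\to A$ then $\nu(A)\leq\liminf\nu(A_L)$. (c) Eliminating or deleting indices does not increase $\nu$.
\end{lemma}
\textit{Proof.} Part (a) is immediate. For (b), let $D$ and $U$ realize $\nu(A)$, and take as first block a set of $\dim U$ coordinates which parametrize $U$. The second block of $A+D$ is then positive definite, $\Sch(A+D)=0$, and $P$ has range $U$. By~\eqref{eq:schur}, the spanning condition says that $D'\mapsto\Sch(A+D')$ is a submersion at $D$. For large $L$ the implicit function theorem gives a diagonal $D_L$ with $\Sch(A_L+D_L)=0$, at which the map is still a submersion. Hence $\nu(A_L)\geq\nu(A)$.

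For (c), if $D$ realizes $\nu(\Sch A)$ with kernel $U$, then $A+(D\oplus0)\succeq0$ has kernel $PU$, which satisfies the spanning condition. Deletion is the limit of elimination when the eliminated diagonal entries tend to $+\infty$.\BlackBox

\begin{proposition}\label{prop:wallach}
(a) If $J\succeq0$ has a positive diagonal and is $\beta$-positive, then $\beta\in\Wcal_{\nu(-J)}$. (b) If $\beta$ is admissible for $\kappa$, $K$ is a Gram matrix with positive diagonal and $\varepsilon>0$, then $\beta\in\Wcal_n$ for $n=\nu((K+\varepsilon I)^{-1})$.
\end{proposition}
\textit{Proof.} (a) Let $D=\diag(d_i)$ realize $n=\nu(-J)$, so that $d_i>0$ and $0\preceq J\preceq D$. On the polydisc $|z_i|<1/d_i$ the spectral radius of $ZJ$ is less than one, so the series~\eqref{eq:vj} converges there. Put $z_i=d_i^{-1}-\tau a_id_i^{-2}$. Then $\det(I-ZJ)^{-\beta}$ is completely monotone in $a$ for $0<a_i<d_i/\tau$. Since $Z^{-1}=D+\tau\diag a+O(\tau^2)$, as $\tau\to0$ we have
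$$\tau^{-n}\det(I-ZJ)=\tau^{-n}\det Z\,\det(Z^{-1}-J)\longrightarrow c\det\Big(\sum_ia_ip_ip_i^\top\Big).$$
Here $c>0$, and the $p_i$ are the rows of a matrix whose columns form a basis of $\ker(D-J)$. The $p_ip_i^\top$ span the symmetric matrices, so~\eqref{eq:wallach} applies.

(b) Let $J=K(K+\varepsilon I)^{-1}=I-\varepsilon(K+\varepsilon I)^{-1}$. It is semidefinite with the same kernel as $K$, so its diagonal is positive. Complete monotonicity and the identity
$$\det(I+K(I-Z)/\varepsilon)=\det(I+K/\varepsilon)\det(I-ZJ)$$
show that $J$ is $\beta$-positive. Finally $\nu(-J)=n$ by Lemma~\ref{lem:nu}(a).\BlackBox

\section{Frustrated Convolution Matrices on $\ZZ^2$}\label{sec:lattice}
In this section $Q:\ZZ^2\to\RR$ is even, $Q(z)=O(|z|^{-4})$, and $S=\{z\neq0:Q(z)\neq0\}$ generates the group $\ZZ^2$. For $z\in S$ we set $s(z)=-\sign Q(z)$. We say that $Q$ is \emph{frustrated} if there are $z_1,\dots,z_m\in S$ with
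\begin{equation}\label{eq:frust}
z_1+\dots+z_m=0,\qquad s(z_1)\cdots s(z_m)=-1.
\end{equation}
Otherwise $s$ extends to a homomorphism $\ZZ^2\to\{\pm1\}$. We write $\nu(Q)$ for the supremum of $\nu$ over the finite principal submatrices of $[Q(x-y)]$.

\begin{theorem}\label{thm:lattice}
If $Q$ is frustrated, then $\nu(Q)=\infty$.
\end{theorem}

Call a matrix $A$ \emph{reachable} if $\nu(A)\leq\nu(Q)$. Reachable matrices are closed under the operations of Lemma~\ref{lem:nu}. The difficulty is that every pair of sites may interact, and that the frustrated cycle may be much weaker than the other interactions. We shall keep only the sites lying on long straight wires and in a few junctions. A wire of length $L$ transmits an interaction of order $1/L$, which dominates the direct interactions between distant parts. The cycle~\eqref{eq:frust} will let us choose its sign.

\subsection{Wires}
Call $v\in S$ \emph{dominant} if $\sum_{\ell\geq2}\ell^2|Q(\ell v)|<|Q(v)|$. Every $v_0\in S$ has a dominant multiple. Indeed, choose $\ell_0$ such that $\ell_0^4|Q(\ell_0v_0)|\geq\frac23\sup_{\ell\geq1}\ell^4|Q(\ell v_0)|$, and let $v=\ell_0v_0$. Then $|Q(\ell v)|\leq\frac32\ell^{-4}|Q(v)|$, and $\frac32(\frac{\pi^2}6-1)<1$.

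For dominant $v$, put $c_\ell=-s(v)^\ell Q(\ell v)$, so that $c_1>0$. The \emph{wire matrix} $T_n$, for $n\leq\infty$, is indexed by $1\leq i\leq n$. It has off-diagonal entries $Q((i-j)v)$ and diagonal entries $2\sum_{\ell\geq1}c_\ell$.

\begin{lemma}\label{lem:wire}
For finite $n$, $T_n\succ0$, and $G_n=T_n^{-1}$ satisfies, uniformly in $n$,
\begin{equation}\label{eq:green}
|G_n(i,j)|\lesssim i\,(n+1-j)/n\qquad(i\leq j).
\end{equation}
As $n\to\infty$, $G_n$ converges entrywise to a matrix $G_\infty$ with $T_\infty G_\infty=I$. There are $b>0$ and a nonzero sequence $h(i)=O(i)$ such that, for fixed $i,j$ and odd $n\to\infty$,
$$n\,G_n(i,n+1-j)\to b\,h(i)h(j).$$
\end{lemma}
\textit{Proof.} Conjugation by $\diag(s(v)^i)$ preserves these statements, the last one because $n+1$ is even. We may thus take the off-diagonal entries to be $-c_{|i-j|}$. Extend $u\in\RR^n$ by zero and let $g_a=u_a-u_{a-1}$ for $1\leq a\leq n+1$. Then
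$$u^\top T_nu=\sum_{\ell\geq1}c_\ell\sum_{i\in\ZZ}(u_{i+\ell}-u_i)^2=g^\top Bg,\qquad B_{aa'}=\sum_{\ell\geq1}c_\ell(\ell-|a-a'|)_+ .$$
Write $B=c_1(I-Y)$ with $Y_{aa'}=y_{a-a'}$. We have $y_j=O(j^{-2})$, and dominance gives $\sum_j|y_j|\leq\theta$ for some $0<\theta<1$. Hence $0\prec B\preceq2c_1I$. In a path of $l$ steps from $a$ to $a'$, some step has length at least $|a-a'|/l$. Therefore $|(Y^l)_{aa'}|\lesssim l^3\theta^{l}(1+|a-a'|)^{-2}$, and $M=B^{-1}=c_1^{-1}\sum_lY^l$ satisfies
$$|M_{aa'}|\lesssim(1+|a-a'|)^{-2}.$$
The same series shows that $M$ converges entrywise as $n\to\infty$. It also shows that the sum of row $a$ tends to $1/b$, where $b=\sum_\ell\ell^2c_\ell>0$, when both $a$ and $n-a$ tend to infinity. Consequently $\one^\top M\one\sim n/b$, and $h(i)=\lim_n\one_{\leq i}^\top M\one$ exists and is asymptotic to $i/b$.

The equation $T_nu=e_j$ reads $Bg=\lambda\one-\one_{>j}$, where $\lambda$ is determined by $\one^\top g=0$. This gives
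$$G_n(i,j)=\frac{(\one_{\leq i}^\top M\one)(\one^\top M\one_{>j})}{\one^\top M\one}-\one_{\leq i}^\top M\one_{>j}.$$
Let $i\leq j$ and $j'=n+1-j$. The first term is $O(ij'/n)$. The second is $O(ij'/n^2)$ if $\max(i,j')\leq n/4$, and is $O(\min(i,j'))=O(ij'/n)$ otherwise. This proves~\eqref{eq:green} and the last assertion. Substituting $\one_{>j}=\one-\one_{\leq j}$ gives $G_n(i,j)=\one_{\leq i}^\top M\one_{\leq j}+O(ij/n)$, which converges. The identity $T_nG_n=I$ passes to the limit by dominated convergence.\BlackBox

\subsection{Junctions}
We fix two linearly independent dominant vectors $v,w$. Given a large integer $R$, we consider two kinds of junctions, each with an involution $\sigma$ of $\ZZ^2$ and a sign $s$.
\begin{itemize}
\item A \emph{crossing} has the \emph{rays} $\{(R+r)e:r\geq1\}$, for $e$ in a nonempty subset of $\{\pm v,\pm w\}$, and one \emph{terminal}, $0$. We set $\sigma=\mathrm{id}$ and $s=1$.
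\item A \emph{jog} of step $z\in S$ has the two rays $\{-(R+r)v:r\geq1\}$ and $\{z+(R+r)v:r\geq1\}$, and two terminals, $0$ and $z$. We set $\sigma x=z-x$ and $s=s(z)$.
\end{itemize}
The set $X$ of sites of a junction consists of its rays and of a \emph{core}. The core is a finite $\sigma$-invariant set, disjoint from the rays and containing the terminals. We write $r(x)$ for the index $r$ of a site on a ray, and set $r=1$ on the core. We put $\tau_x=1$ on the rays and $\tau_x=\tau>0$ on the core.

Let $A_0$ be the direct sum of the identity on the core and of the matrices $T_\infty$ on the rays. Let $G_0$ be the corresponding sum of the identity and of the $G_\infty$. The matrix of the junction is $A=A_0+E$, where $E$ is defined by
$$A(x,y)=\tau_x\tau_yQ(x-y)\quad(x\neq y),\qquad E(x,x)=V(x).$$
The potential $V$ is $\sigma$-invariant and ranges over the open ball $\sup_x(R+r(x))^3|V(x)|<1$.

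Off the diagonal, $E$ vanishes within a ray and is $O((R+r(x)+r(y))^{-4})$ between different rays. So, if $\tau$ is small enough in terms of $R$ and the core,
\begin{equation}\label{eq:E}
|E|\one\lesssim(R+r)^{-3},\qquad|E|r\lesssim(R+r)^{-2}.
\end{equation}
Absolute values and inequalities are entrywise, and the constants depend neither on $R$ nor on the core. Since $|G_0(x,y)|\lesssim\min(r(x),r(y))$ on each ray, we obtain
\begin{equation}\label{eq:contr}
|G_0||E|\one\lesssim R^{-1}\one,\qquad|G_0||E|r\lesssim R^{-1}r.
\end{equation}
For large $R$, the operator $I+G_0E$ is therefore invertible on bounded functions and on functions which are $O(r)$. For a ray $a$, let $h_a$ equal $h(r(x))$ on $a$ and zero elsewhere. We define
$$G=\sum_{l\geq0}(-G_0E)^lG_0,\qquad H_a=(I+G_0E)^{-1}h_a=h_a-GEh_a .$$
Their entries are analytic in $V$. The matrix $G$ is symmetric, commutes with $\sigma$, and satisfies $|G(x,y)|\lesssim\min(r(x),r(y))$ and $AG=GA=I$. Moreover $|H_a-h_a|\lesssim r/R$.

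\begin{lemma}\label{lem:junction}
For all large $R$, one can choose the core, $\tau$ and $V$ so that~\eqref{eq:E} holds, $H_a(0)+sH_a(\sigma0)\neq0$ for every ray $a$, and, in the case of a jog, $\sign G(0,z)=s$.
\end{lemma}
\textit{Proof.} Join two points $x$ and $y\notin\{x,\sigma x\}$ of $\ZZ^2$ by an edge when
\begin{equation}\label{eq:edge}
Q(x-y)+sQ(x-\sigma y)\neq0.
\end{equation}
We claim that the component $\Gamma$ of $0$ contains all points far enough from the origin. For a crossing this holds because $S$ generates $\ZZ^2$. For a jog, fix a finite generating subset of $S$. For $y$ in this subset and $x$ far away, $x$ is joined to $x+y$, because $Q(2x+y-z)\to0$. So all distant points lie in one component, and it suffices to show that $\Gamma$ is infinite. If it were finite, the functions $u$ supported in $\Gamma\cup\sigma\Gamma$ with $u\circ\sigma=su$ would form a nonzero finite-dimensional space, invariant under convolution by $Q$. There would be a finitely supported eigenfunction. Its Fourier transform is nonzero almost everywhere, so $\hat Q$ would be constant, which contradicts $S\neq\emptyset$.

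Put $F=H_a+sH_a\circ\sigma$. Fix $i_0$, independent of $R$, with $h(i_0)\neq0$, and let $x_a$ be the site of index $i_0$ on $a$. For large $R$ we have $x_a\in\Gamma$, and $F(x_a)\neq0$ because $|H_a-h_a|\lesssim r/R$. We choose the core so that $X$ contains a path of edges~\eqref{eq:edge} from $0$ to each $x_a$.

For a jog with $V=0$, the block of $G$ on the core is the inverse of $I+\tau^2W$, where $W$ does not depend on $\tau$ and
$$W(0,z)=Q(z)-\sum_{x,y}Q(x)G'(x,y)Q(y-z)=Q(z)+O(R^{-5}).$$
Here $x,y$ run over the rays, and $G'$ is defined like $G$ with the core removed. For large $R$ we can therefore fix $\tau$ so small that~\eqref{eq:E} holds and $\sign G(0,z)=s$ for all $V$ near $0$.

The zero set of a nonzero analytic function is nowhere dense. It thus remains to show that $F(0)$ does not vanish identically in $V$. Let $X'$ be the $\sigma$-invariant set of sites at which $F$ vanishes identically, and let $\Pi u=(u+su\circ\sigma)/2$. The derivative of $F(x)$ with respect to $V$ in the direction $e_y+e_{\sigma y}$ is $-2(G\Pi)(x,y)F(y)$. By analyticity, $(G\Pi)(x,y)=0$ whenever $x\in X'$ and $y\notin X'$. The coordinate projection $\Pi'$ onto $X'$ therefore commutes with the symmetric matrix $G\Pi$, as well as with $\Pi$. It follows that
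$$A\Pi\Pi'=A(\Pi'\Pi G)A=A(G\Pi\Pi')A=\Pi'A\Pi.$$
These products converge absolutely, since each row of $A$ is $O(r^{-4})$. The identity says that no edge~\eqref{eq:edge} joins $X'$ to $X\setminus X'$. As $x_a\notin X'$, we conclude that $0\notin X'$.\BlackBox

\subsection{Networks}
Fix $N\geq2$ and a cycle~\eqref{eq:frust}, and let $L$ be large and even. Place crossings at the points $(m+1)L(iv+jw)$, $1\leq i,j\leq N$, with rays pointing to their neighbors in this grid. Choose any set of grid edges parallel to $v$, and call them \emph{twisted}. On a twisted edge starting at $x$, insert $m$ jogs: the $i$-th has step $z_i$ and is translated by $x+iLv+z_1+\dots+z_{i-1}$.

Because the $z_i$ sum to zero, the facing rays of two consecutive junctions are aligned. We keep their common sites, which form a wire of $\ell L-2R-1$ sites with $\ell\in\{1,m+1\}$. This number is odd. We split each wire in the middle, and write $X_j$ for the core of junction $j$ together with its half-wires. On $X_j$ we use the functions $r$, $\tau_x$ and $V$ of that junction, chosen by Lemma~\ref{lem:junction} once for each type of junction.

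As before, let $A_0^L$ be the direct sum of the identity on the cores and of the finite wire matrices, and let $G_0^L$ be its inverse. Let $A^L=A_0^L+E^L$ have off-diagonal entries $\tau_x\tau_yQ(x-y)$, with $E^L(x,x)=V(x)$. The matrix $A^L$ is reachable by Lemma~\ref{lem:nu}(a).

\begin{lemma}\label{lem:network}
Let $R$ be large in terms of $Q$, $N$, $v$, $w$ and the cycle. Then $A^L\succ0$ for large $L$. Let $x,y$ be terminals of junctions $j,j_0$. If $j=j_0$, then $(A^L)^{-1}(x,y)\to G(x,y)$. If a wire joins ray $a$ of $j_0$ to ray $a'$ of $j$, then
$$L\,(A^L)^{-1}(x,y)\to\rho\,H_{a'}(x)H_a(y),\qquad\rho=b/\ell>0.$$
In all other cases $L\,(A^L)^{-1}(x,y)\to0$.
\end{lemma}
\textit{Proof.} We take $L$ large in terms of $R$ and the cores. The constants below then do not depend on $R$. There are $O(L)$ sites, and $R+r\lesssim L$. Two sites in different sets $X_j$ either lie on the same wire or are at distance $\gtrsim L$. The corresponding entry of $E^L$ is thus $O(L^{-4})$. By~\eqref{eq:green}, the entry of $G_0^L$ between sites of indices $r,r'$ is $O(\min(r,r'))$ on the same half of a wire, and $O(rr'/L)$ on opposite halves.

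Define a weight $\omega$ by $\omega=1$ on $X_{j_0}$ and $\omega=r/L$ elsewhere. By~\eqref{eq:E} and the bound on the remaining entries,
\begin{equation}\label{eq:source}
|E^L|\omega\lesssim(R+r)^{-3}\ \text{ on }X_{j_0},\qquad|E^L|\omega\lesssim L^{-1}(R+r)^{-2}\ \text{ elsewhere}.
\end{equation}
Apply $|G_0^L|$ and evaluate at a site of index $r$. Its own half-wire or core contributes $O(\omega/R)$, as in~\eqref{eq:contr}. The opposite half contributes $O(r/(RL))$ if it lies in $X_{j_0}$, and $O(rL^{-2}\log L)$ otherwise. Hence $|G_0^L||E^L|\omega\leq\omega/2$ for large $R$ and then large $L$. In particular $A_0^L+tE^L$ is invertible for $0\leq t\leq1$, so $A^L\succ0$.

The vector $u_L=(A^L)^{-1}e_y$ solves
\begin{equation}\label{eq:fixed}
u_L=e_y-G_0^LE^Lu_L,
\end{equation}
so that $|u_L|\leq2\omega$. Along a subsequence, $u_L$ converges pointwise on junction $j_0$ to a bounded function $u$, and $Lu_L$ converges on every other junction $j$ to a function $u^j=O(r)$. The entries of $E^L$ between different junctions contribute $O(L^{-3})$ to $E^Lu_L$. Thus $E^Lu_L\to Eu$ on junction $j_0$, and $LE^Lu_L\to Eu^j$ on junction $j$.

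We pass to the limit in~\eqref{eq:fixed}, using~\eqref{eq:source} for domination. On junction $j_0$ we get $u=e_y-G_0Eu$, that is $u=G(\cdot,y)$. On junction $j\neq j_0$ we first multiply by $L$. Opposite halves outside $X_{j_0}$ contribute $O(r\log L/L)$, which tends to zero at each site. If $j$ is not adjacent to $j_0$, this leaves $u^j=-G_0Eu^j$, so $u^j=0$. If it is adjacent, the last part of Lemma~\ref{lem:wire} gives
$$u^j=-G_0Eu^j-\rho\,\langle h_a,Eu\rangle\,h_{a'}.$$
Here $-\langle h_a,Eu\rangle=-(GEh_a)(y)=H_a(y)$, because $h_a(y)=0$. Hence $u^j=\rho H_a(y)H_{a'}$. These limits do not depend on the subsequence.\BlackBox

\subsection{From signed grids to large multiplicities}
\textit{Proof of Theorem~\ref{thm:lattice}.} Let $\Gamma_L$ be the block of $(A^L)^{-1}$ on the terminals. Its inverse is a Schur complement of $A^L$, hence reachable. The norms of the $A^L$ are bounded, so the limits $\Gamma_j$ of the diagonal blocks of $\Gamma_L$ are positive definite. By Lemma~\ref{lem:network}, the diagonal blocks of $\Gamma_L^{-1}$ tend to $\Gamma_j^{-1}$. Its block between adjacent junctions is
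$$-\frac\rho L\,(\Gamma_j^{-1}H_{a'})(\Gamma_{j_0}^{-1}H_a)^\top+o(1/L),$$
where $H_a,H_{a'}$ are restricted to the terminals. All other blocks are $o(1/L)$.

For a jog, $\Gamma_j$ has equal diagonal entries and an off-diagonal entry of sign $s$. So $f_j=(1,s)^\top$ is an eigenvector of $\Gamma_j$, and $\Gamma_j^{-1}(0,z)$ has sign $-s$. At the second terminal of each jog, we replace the diagonal entry of $\Gamma_L^{-1}$ by $|\Gamma_j^{-1}(0,z)|$. We then eliminate these terminals. In the limit, the matrix $P$ of~\eqref{eq:schur} has the block $f_j$ at a jog and the block $f_j=1$ at a crossing. We discard the diagonal, multiply by $L$ and let $L\to\infty$. This gives a reachable matrix with one index per junction, whose only nonzero entries lie along the wires and equal
$$-\rho\,\lambda_a\lambda_{a'},\qquad\text{where }\lambda_a=f_j^\top\Gamma_j^{-1}H_a\text{ for a ray $a$ of junction }j.$$
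Every $\lambda_a$ is nonzero by Lemma~\ref{lem:junction}. The functions $H_a$ of the two rays of a jog are exchanged by $\sigma$, so their two numbers $\lambda_a$ have ratio $s$.

Eliminating an index which has diagonal entry $1/t>0$ and only two neighbors, with entries $-c$ and $-c'$, adds $-tcc'$ to the entry between these neighbors. We eliminate the jogs one at a time in this way. The result is a reachable matrix whose graph is exactly the $N\times N$ grid. By~\eqref{eq:frust}, twisting an edge reverses the sign of its entry. The signs of the edges parallel to $w$ can be prescribed by conjugation with a diagonal matrix of signs, since these edges form disjoint paths. The remaining signs can then be prescribed by twisting. Thus every sign pattern on every grid is carried by a reachable matrix.

Now start from a grid of side $2N-1$ and delete the sites with two even coordinates. Each site with one even coordinate may be deleted, or eliminated with any $t>0$. Hence \emph{every} symmetric matrix supported on the $N\times N$ grid is reachable.

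The same is then true of every symmetric matrix $A$ whose graph is planar. Indeed, a planar graph is a minor of a grid. Let $A_0$ be the direct sum of the graph Laplacians of the branch sets. Let $E$ carry each nonzero off-diagonal entry of $A$ on one grid edge between the corresponding branch sets. In $A_0+E/L$, eliminate all sites but one of each branch set. The columns of $P$ at $A_0$ are the indicators of the branch sets, so by~\eqref{eq:schur} the result equals $A/L+o(1/L)$ off the diagonal.

We conclude with a triangular graph, as in~\cite{CdV}. On the indices $(i,j)$, $1\leq i\leq j\leq n$, consider the nonnegative quadratic form
$$\sum_{i<j}(u_{ij}-u_{i+1,j}-u_{i,j-1})^2 .$$
Its graph lies in the triangular lattice, so its matrix is reachable. Its kernel is parametrized by $u_{11},\dots,u_{nn}$, through $u_{ij}=\sum_{l=i}^j\binom{j-i}{l-i}u_{ll}$. Induction on $j-i$ shows the following.
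\begin{quote}
$(*)$ If $p_{ij}\in\RR^n$ has support exactly $\{i,\dots,j\}$ for all $i\leq j$, then the $p_{ij}p_{ij}^\top$ span the symmetric matrices.
\end{quote}
The spanning condition therefore holds, and $\nu(Q)\geq n$ for every $n$.\BlackBox

\section{Powers of the Determinant for Stationary Kernels}\label{sec:powers}
\begin{theorem}\label{thm:main}
Let $k\neq0$ be a real continuous p.d.\ function on $\RR^d$, $d\geq2$, whose restriction to some plane through the origin satisfies one of the conditions (i), (ii), (iii) of the introduction. Then $\beta>0$ is admissible for $\kappa(x,y)=k(x-y)$ if and only if $2\beta\in\NN$.
\end{theorem}
The dimension cannot be lowered. The inverse Gram matrices of $e^{-|x-y|}$ on the line have nonpositive off-diagonal entries, so every $\beta>0$ is admissible for that kernel~\cite{Gri,Bap}. We do not know whether the three conditions can be replaced by the sole assumption that $k$ vanishes at infinity.

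Only necessity remains to be proved, and we may take $d=2$. In all three cases $k(x)=\int e^{i\xi\cdot x}f(\xi)\,d\xi$ with $f\geq0$ integrable. For a mesh $t>0$, the numbers $k(tz)$, $z\in\ZZ^2$, are the Fourier coefficients of
$$f_t(\theta)=(2\pi/t)^2\sum_{m\in\ZZ^2}f\big((\theta+2\pi m)/t\big),\qquad\theta\in[-\pi,\pi]^2 .$$
We write $Q_{t,\varepsilon}(z)$ for the Fourier coefficients of $1/(f_t+\varepsilon)$.

\begin{lemma}\label{lem:section}
If $\beta$ is admissible and $\nu(Q_{t,\varepsilon})\geq n$ for some $t,\varepsilon>0$, then $\beta\in\Wcal_n$.
\end{lemma}
\textit{Proof.} Work in $L^2((f_t+\varepsilon)d\theta/4\pi^2)$. For finite $\Lambda\subset\ZZ^2$, the exponentials $e^{iz\cdot\theta}$, $z\in\Lambda$, have Gram matrix $K_\Lambda+\varepsilon I$, where $K_\Lambda$ is the Gram matrix of $\kappa$ on $t\Lambda$. The functions $e^{iz\cdot\theta}/(f_t+\varepsilon)$ are biorthogonal to the exponentials. Their projections on the span of the exponentials of $\Lambda$ therefore have Gram matrix $(K_\Lambda+\varepsilon I)^{-1}$. Trigonometric polynomials are dense, so $(K_\Lambda+\varepsilon I)^{-1}(x,y)\to Q_{t,\varepsilon}(x-y)$ as $\Lambda\uparrow\ZZ^2$. Lemma~\ref{lem:nu} and Proposition~\ref{prop:wallach}(b) now apply.\BlackBox

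\subsection{The case of decaying kernels}
We recall a weighted form of Wiener's lemma, with Brandenburg's argument~\cite{Bran}.
\begin{lemma}\label{lem:wiener}
Let $g$ be bounded and $O(|x|^{-p})$ on $\ZZ^d$ or $\RR^d$, with $p>d$ and $\hat g\geq0$. Then $\hat g/(1+\hat g)$ is the Fourier transform of a bounded function which is $O(|x|^{-p})$.
\end{lemma}
\textit{Proof.} In the convolution algebra with norm $\|g\|=\sup(1+|x|)^p|g(x)|$, one has $\|g*g\|\lesssim\|g\|\,\|g\|_1$. Applied to convolution powers, this bounds the spectral radius by $\|g\|_1$. Every character thus extends to $L^1$ and is a Fourier evaluation. So $1+g$ is invertible in the algebra with a unit adjoined.\BlackBox

Assume \textit{(i)}. Let $Q=Q_{t,1}$, with symbol $q=1/(1+f_t)$. By Lemma~\ref{lem:wiener}, $Q(z)=O(|z|^{-4})$. Take $t$ so small that $k(te_1)$ and $k(te_2)$ are positive. If $Q$ were supported in a proper subgroup, its convolution inverse $\delta_0+k(t\,\cdot)$ would be too. So $S$ generates $\ZZ^2$.

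Suppose that $Q$ is not frustrated, and let $\chi:\ZZ^2\to\{\pm1\}$ be the homomorphism extending $s$. Then $\chi Q\leq0$ away from the origin. Moreover $\sum_z\chi(z)Q(z)>0$, as this sum is a value of $q$. The Neumann series shows that the inverse $\chi\cdot(\delta_0+k(t\,\cdot))$ of $\chi Q$ is nonnegative, which forces $\chi=1$. Therefore
\begin{equation}\label{eq:levy}
q(\theta)=q(0)+\sum_{z\neq0}|Q(z)|(1-\cos\theta\cdot z),
\end{equation}
and in particular $q(2\theta)\leq4q(\theta)$. In dimension two this implies $\int_{2\Omega}1/q\geq\int_\Omega1/q$ for every measurable $\Omega$.

Fix, independently of $t$, an annulus $\Omega=\{\varrho\leq|\xi|<2\varrho\}$ with $\alpha=\int_\Omega f>0$. Then $\int_{t\Omega}1/q\geq4\pi^2\alpha$, and the same bound follows for each of the disjoint annuli $2^lt\Omega$, $l\geq0$. The number of these annuli contained in $[-\pi,\pi]^2$ tends to infinity as $t\to0$. But the integral of $1/q$ over that square is $4\pi^2(1+k(0))$. Hence $Q$ is frustrated for small $t$. Theorem~\ref{thm:lattice} and Lemma~\ref{lem:section} give $\beta\in\bigcap_n\Wcal_n$, that is $2\beta\in\NN$.

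\subsection{The case of power-law spectra}
Assume \textit{(ii)}. As $t\to0$, the functions $t^{\gamma-2}/(f_t+t^\gamma)$ are uniformly bounded, as one sees from the term $m=(1,0)$ of $f_t$. For $\theta\neq0$ they converge to a positive multiple of
$$q(\theta)=\Big(\sum_{m\in\ZZ^2}|\theta+2\pi m|^{-\gamma}\Big)^{-1}.$$
Let $Q$ be the sequence of Fourier coefficients of $q$. By Lemmas~\ref{lem:nu} and~\ref{lem:section}, it suffices to prove that $\nu(Q)=\infty$.

The function $q$ is smooth on the torus away from $0$, and its derivatives of order $j$ are $O(|\theta|^{\gamma-j})$. Since $\gamma>2$, four integrations by parts give $Q(z)=O(|z|^{-4})$. As $q$ vanishes only at $0$, it has no nontrivial period on the torus, so $S$ generates $\ZZ^2$. If $s$ extended to a homomorphism $\chi(z)=e^{i\theta_0\cdot z}$, then $q$ would be minimal at $\theta_0$. This forces $\theta_0=0$, so~\eqref{eq:levy} would hold, contradicting $q(\theta)=o(|\theta|^2)$. Thus $Q$ is frustrated, and Theorem~\ref{thm:lattice} applies.

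\subsection{The case of smooth kernels}
Under \textit{(iii)} a local argument suffices. It combines the flat limit of Gram determinants, see~\cite{BU}, with Scheiderer's idea of imposing $\binom{n+1}2$ zeros on plane polynomials of degree $n$~\cite{Sch}.

The feature map $\Phi(x)=e^{i\xi\cdot x}\in L^2(f)$ is smooth, and its derivatives at $0$ are linearly independent. List the multi-indices $\alpha_1,\alpha_2,\dots\in\NN^2$ by increasing degree. Fix $n$, and let $N=\binom{n+2}2$ be the number of those of degree at most $n$. The Gram determinant of $l$ points $tx_1,\dots,tx_l$ is $\|\Phi(tx_1)\wedge\dots\wedge\Phi(tx_l)\|^2$. By Taylor's formula it is $O(t^{2(|\alpha_1|+\dots+|\alpha_l|)})$. For $l=N$, the coefficient of this power of $t$ is a fixed positive multiple of $\det[x_i^{\alpha_j}]^2$.

Let $K_t$ be the Gram matrix of a finite family of points $tx_i$. Expand $\det(I+t^{-2n-1}K_t\diag a)$ in principal minors. The minors of size $l$ are $O(t^{e(l)})$, where $e(l)=\sum_{j\leq l}(2|\alpha_j|-2n-1)$ has a strict minimum at $l=N$. The Cauchy--Binet formula then gives
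$$t^{-e(N)}\det(I+t^{-2n-1}K_t\diag a)\longrightarrow c\det\Big(\sum_ia_i\pi(x_i)\pi(x_i)^\top\Big),\qquad c>0,$$
where $\pi$ is any basis of the polynomials of degree at most $n$. If $\beta$ is admissible and the $\pi(x_i)$ span $\RR^N$, the power $-\beta$ of the limit is completely monotone.

We take the basis $\binom xl\binom y{l'}$, $l+l'\leq n$, and two groups of points. The first consists of the $(x,y)\in\NN^2$ with $x+y<n$. On this group the basis elements of degree $n$ vanish, and the others have a unitriangular evaluation matrix. The second consists of the points $(j,n-i)$, $0\leq i\leq j\leq n$, with weights $a_{ij}$. Let the weights of the first group tend to infinity together, and normalize. The determinant tends to $\det(\sum a_{ij}p_{ij}p_{ij}^\top)$, where
$$p_{ij}=\Big[\tbinom jl\tbinom{n-i}{n-l}\Big]_{0\leq l\leq n}$$
has support exactly $\{i,\dots,j\}$. By $(*)$ and~\eqref{eq:wallach}, $\beta\in\Wcal_{n+1}$ for every $n$. This completes the proof of Theorem~\ref{thm:main}.\BlackBox

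\section{Consequences for Clouds of Points and Permanental Processes}\label{sec:clouds}
\subsection{Centered Gram Matrices}
The kernel of~\cite{CFV,Cut} compares probability measures through their centered Gram matrix. With $\bar\mu=\int\Phi\,d\mu$ and $\Sigma(\mu)=C(\mu)-\bar\mu\otimes\bar\mu$, it is
$$k_0(\mu,\mu')=\det\Big(I+\frac1\eta\,\Sigma\Big(\frac{\mu+\mu'}2\Big)\Big)^{-1/2},\qquad\eta>0.$$
It is p.d.~\cite{CFV}, and so are its positive integer powers.
\begin{corollary}
Let $k$ be as in Theorem~\ref{thm:main} and let $\beta>0$ with $2\beta\notin\NN$. There is $\eta_0>0$ such that, for every $\eta<\eta_0$, the kernel $k_0^{2\beta}$ is not p.d.\ on atomic probability measures. In particular $-\log k_0$ is not negative definite for small $\eta$. If $k$ is real-analytic, the same holds for measures supported in any given nonempty open set.
\end{corollary}
\textit{Proof.} We work in the plane of Theorem~\ref{thm:main}, where $k$ vanishes at infinity. Suppose that $k_0^{2\beta}$ is p.d.\ along a sequence $\eta\to0$. Let $\omega_M$ be uniform on $M$ points, so far apart that $\|\bar\omega_M\|\to0$ and $\|C(\omega_M)\|\to0$. The trace of $C(\omega_M)$ remains $k(0)$.

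Given finitely many positive atomic measures $\mu_i$ of masses $|\mu_i|$, and $\eta$ small, consider the probability measures $2\eta\mu_i+(1-2\eta|\mu_i|)\omega_M$. Put $\mu=\mu_i+\mu_j$. As $M\to\infty$, the determinant which defines $k_0$ on the pair $(i,j)$ tends to
$$e^{k(0)(1/\eta-|\mu_i|-|\mu_j|)}\det\big(I+C(\mu)-\eta\,\bar\mu\otimes\bar\mu\big).$$
The exponential splits into factors depending on $i$ and on $j$, so it does not affect positive definiteness. Letting $\eta\to0$ shows that $\beta$ is admissible, a contradiction. If $-\log k_0$ were negative definite, all positive powers of $k_0$ would be p.d.\ by Schoenberg's theorem~\cite[Theorem 3.2.2]{BCR}.

For analytic $k$, the kernel between clouds of $n$ points is analytic in their positions and positive weights, which range over a convex set. By a standard continuation argument, such a kernel is p.d.\ everywhere if it is p.d.\ on a nonempty open subset. Indeed, Cauchy's estimates show that the Taylor series of its feature map converge with a radius which is uniform on compact sets, and their inner products are the Taylor series of the kernel.\BlackBox

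The last assertion covers Gaussian kernels between pixels of the unit square, the setting of the experiments in~\cite{Cut}. The proof gives no explicit value for $\eta_0$.

\subsection{Permanents and Point Processes}
The next statement shows that counterexamples of Br\"and\'en's type, for all exponents at once, occur among the Gram matrices of any single decaying stationary kernel which changes sign.
\begin{theorem}\label{thm:per}
Let $g$ be real, continuous, p.d.\ and $O(|x|^{-4})$ on $\RR^d$, $d\geq2$, and let $\beta>0$. Then $\per_\beta[g(x_i-x_j)]\geq0$ for all finite families of points if and only if $2\beta\in\NN$ or $g\geq0$.
\end{theorem}
\textit{Proof.} Sufficiency is clear if $g\geq0$. If $2\beta\in\NN$, then by~\eqref{eq:vj} these permanents are moments of nonnegative random vectors.

Conversely, suppose that all the permanents are nonnegative and that $g(x_0)<0$. Take the lattice generated by $x_0/n$ and a linearly independent vector, both so short that $g$ is positive on them. On this lattice the support of $Q=-g$ is generating, and the relation $x_0+n(-x_0/n)=0$ is a frustrated cycle. All Gram matrices of $g$ are $\beta$-positive, since points may be repeated. Theorem~\ref{thm:lattice} and Proposition~\ref{prop:wallach}(a) give $2\beta\in\NN$.\BlackBox

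Let $\mathcal K$ be convolution by $k$ on $L^2(\RR^d)$. A \emph{permanental point process} with kernel $k$ and index $\beta$ is a point process $\Xi$ such that
$$\mathbb E\prod_{x\in\Xi}(1-\phi(x))=\det\big(I+\sqrt\phi\,\mathcal K\sqrt\phi\,\big)^{-\beta}$$
for all measurable $\phi:\RR^d\to[0,1]$ of compact support.
\begin{theorem}\label{thm:process}
Let $k$ be real, continuous and p.d.\ on $\RR^d$, $d\geq2$, with $k(x)=O(|x|^{-p})$ for some $p\geq4$ such that $p>d$. Let $\tilde k$ be the continuous function with Fourier transform $\hat k/(1+\hat k)$. The permanental point process with kernel $k$ and index $\beta>0$ exists if and only if $2\beta\in\NN$ or $\tilde k\geq0$.
\end{theorem}
\textit{Proof.} Both conditions are sufficient by~\cite{ST}, see also~\cite{MM}. Suppose that the process exists. Its Janossy densities on a cube $\Lambda$ are
$$\det(I+\mathcal K_\Lambda)^{-\beta}\per_\beta[J_\Lambda(x_i,x_j)],$$
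where $\mathcal K_\Lambda$ is the compression of $\mathcal K$ to $\Lambda$ and $J_\Lambda$ is the kernel of $\mathcal K_\Lambda(I+\mathcal K_\Lambda)^{-1}$~\cite{ST,Mau}. These densities are nonnegative almost everywhere, hence everywhere by continuity.

With $\Phi(x)=e^{i\xi\cdot x}\in L^2((2\pi)^{-d}\hat k\,d\xi)$, we have
$$J_\Lambda(x,y)=\big\langle\Phi(x),(I+C_\Lambda)^{-1}\Phi(y)\big\rangle,\qquad C_\Lambda=\int_\Lambda\Phi(x)\otimes\Phi(x)\,dx.$$
By Plancherel's formula, $C_\Lambda$ increases strongly to multiplication by the bounded function $\hat k$ as $\Lambda\uparrow\RR^d$. Hence $J_\Lambda(x,y)\to\tilde k(x-y)$, and all Gram matrices of $\tilde k$ have a nonnegative $\beta$-permanent. The function $\tilde k$ is p.d., and it is $O(|x|^{-p})$ by Lemma~\ref{lem:wiener}. Theorem~\ref{thm:per} concludes the proof.\BlackBox

For a Gaussian $k$, the restriction of $\hat k/(1+\hat k)$ to an axis is $\zeta\mapsto1/(1+ce^{c'\zeta^2})$ with $c,c'>0$. This function has poles, but none on the imaginary axis. It is therefore not the Fourier transform of a positive measure~\cite[Theorem 7.1.1]{Luk}, so $\tilde k$ takes negative values. In dimension at least two, the permanental process with Gaussian kernel thus exists only for half-integer $\beta$, whatever its bandwidth and its intensity.

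\end{document}
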